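# Convergent Expansions for Networks and Fluids with Non-Summable Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy models are commonly analyzed through series such as the Plefka and virial expansions. In practice the strength of an interaction is measured by its spectral radius. Standard convergence proofs instead require absolute summability, which fails for dipolar forces and for dense networks with mixed signs. Here, we show that a spectral bound suffices in unbiased systems. In the continuous setting, we prove convergence of the Mayer and virial series for hard-core fluids whose signed long-range interaction is a bounded operator. In particular, the virial series of dipolar hard spheres has a positive radius of convergence at every temperature. In the discrete setting, we obtain a dimension-free zero-free region for unbiased networks of classical or quantum units, including all field-free two-body qubit Hamiltonians. The central new estimate, which needs no symmetry, is that the sum of all 2-connected diagrams with $k$ edges through a given node is at most $(C\|J\|)^k$. Its proof orders each diagram by the potentials of a random electrical network.

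## Introduction

Models with pairwise interactions describe neural populations, protein families, flocks, magnets and liquids. Few can be solved, so their predictions are usually extracted by expanding around a system of independent units. Performed at fixed activities this gives the Plefka expansion (Plefka 1982; Georges and Yedidia 1991), and at fixed density it gives the virial expansion.

Lynn and Lee (2018) use successive orders of the Plefka expansion to compute how an Ising network responds to external influence. Their continuous experiments start from zero bias and measure the interactions by the spectral radius $\rho(J)$. Their wider aim is a theory of external influence for maximum entropy models in general. This raises a basic question: does the spectral radius actually control such expansions, whatever the units may be?

Classical cluster expansions use a different quantity, $\max_i\sum_j|J_{ij}|$. At fixed spectral radius, it grows like $\sqrt n$ in a spin glass and like $\log n$ for dipoles. The resulting guarantees vanish as the system grows, and any improvement must retain the cancellations between diagrams.

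We treat two settings. In the continuous setting, particles move through space, and we prove convergence of the Mayer and virial series with no decay assumption on the long-range force (Theorem 4 and Corollary 5). In the discrete setting, the units sit on a fixed network, and we prove convergence for arbitrary bounded classical or quantum units (Theorem 6 and Corollary 7).

The discrete setting is the harder one. Potts variables and Pauli matrices have non-zero third moments, so their diagrams branch and cannot be decomposed into loops. We handle them with a general bound on 2-connected diagrams (Theorem 2).

Our convergence theorems concern unbiased systems and small external influences on them. The constants are not optimized, and we make no claim about the critical region.

### Related Work

Convergence of the Mayer and virial series for stable integrable potentials is classical (Lebowitz and Penrose 1964). For dipole gases on a lattice or with smoothed interactions, low activity has been controlled by renormalization group methods (Gawędzki and Kupiainen 1983; Brydges and Yau 1990; Dimock 2009). These exploit the scaling of the dipole kernel, whereas we use only an operator norm. We know of no earlier convergence proof for dipolar hard spheres.

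Quantum high-temperature expansions converge for local interactions (Harrow, Mehraban, and Soleimanifar 2020) and for power laws whose exponent exceeds the dimension (Sánchez-Segovia and Alhambra 2026). Dipolar and spin glass couplings lie outside this range.

For classical spins, spectral conditions imply rapid mixing (Bauerschmidt and Bodineau 2019; Eldan, Koehler, and Zeitouni 2022). Bencs, Liu, and Regts (2025) locate the zeros of random mean-field models, and Yi (2026) approximates Ising partition functions with diffuse couplings under a spectral condition. Our couplings need be neither random nor diffuse.

A single bridgeless diagram can be bounded by operator norms by orienting it from a source to a sink (Mingo and Speicher 2012; see also Cruz, Cirac, and Wild 2026). Summing such bounds loses a factorial, and Theorem 2 removes this loss.

Several ingredients are borrowed. Conserved positive currents are modeled on light-front perturbation theory (Weinberg 1966). Our use of anticommuting variables follows dimensional reduction (Parisi and Sourlas 1979; Brydges and Imbrie 2003). The determinant in the continuous setting is the loop gas of Symanzik (1969), and our inductions are in the spirit of the barrier method of Marcus, Spielman, and Srivastava (2015).

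## Weak-Coupling Expansions

A network consists of $n$ units. Unit $i$ is a finite-dimensional quantum system with an arbitrary Hermitian operator $B_i$ and $q$ Hermitian observables $X_i^1,\dots,X_i^q$ of norm at most one. The partition function is

$$
Z(J,h)=\frac{\operatorname{tr}\exp\Big(\sum_iB_i+\sum_{i<j}\sum_{\mu,\nu}J_{ij}^{\mu\nu}X_i^\mu X_j^\nu+\sum_{i,\mu}h_i^\mu X_i^\mu\Big)}{\operatorname{tr}\exp\big(\sum_iB_i\big)}. \tag{1}
$$

We also allow classical units on arbitrary probability spaces. Then the $X_i^\mu$ are functions bounded by one, and $Z$ is an expectation.

We view $J$ as a complex symmetric $qn\times qn$ matrix with zero diagonal blocks. Its operator norm $\|J\|$ equals $\rho(J)$ when $J$ is real.

### Problem Statement

Let $H_S$ be the part of the exponent in (1) that involves only units in $S$, with couplings $\beta J$ and with $h=0$. The network is *unbiased* if

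$$
\operatorname{tr}\big(X_j^\mu e^{H_S}\big)=0\qquad\text{for all }S,\ j\in S,\ \mu,\ \beta .
$$

This normally follows from a symmetry, and we give examples below.

**Problem 1 (Spectral convergence).** Given an unbiased system, bound the radius of convergence of its expansions from below in terms of the operator norm of the interaction, uniformly in the size of the system.

Some restriction on the bias is necessary for $\log Z$. Couple one fair spin $\pm1$, with strength $1/\sqrt n$, to $n$ units frozen at $+1$. Then $\|J\|=1$, but $Z(\beta J,0)=\cosh(\beta\sqrt n)$ has zeros that tend to the origin.

## The Block Expansion

Let $K=L^2([q]\times[0,1])$, with points $\eta=(\mu,\tau)$. A *vertex weight* $w_i$ is a sequence of symmetric functions $w_i^{(d)}\in K^{\otimes d}$, $d\ge1$. Its norm is $|w_i|=\sup_d\|w_i^{(d)}\|_2$.

A *diagram* $\gamma$ is a loopless multigraph whose vertices are distinct units. Write $n_{ij}$ for its edge multiplicities and $d_i$ for its degrees. With one index per half-edge and one time per edge, its weight is

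$$
W(\gamma;w)=\frac1{\prod_{i<j}n_{ij}!}\sum_{\mu}\int d\tau\prod_{e=ij}J_{ij}^{\mu_{e,i}\mu_{e,j}}\prod_{i\in\gamma}w_i^{(d_i)}\big((\mu_{e,i},\tau_e)_{e\ni i}\big).
$$

Cauchy–Schwarz gives $|W|\le\prod_i|w_i|\prod_{i<j}\|J_{ij}\|^{n_{ij}}/n_{ij}!$. Sums over diagrams therefore converge absolutely for fixed $n$.

The Dyson series for (1) factorizes over the units and gives $Z(J,0)=\sum_\gamma W(\gamma;w)$. The sum is over diagrams without isolated vertices, and for $\tau_1<\dots<\tau_d$,

$$
w_i^{(d)}=\frac{\operatorname{tr}\big(e^{(1-\tau_d)B_i}X_i^{\mu_d}e^{(\tau_d-\tau_{d-1})B_i}\cdots X_i^{\mu_1}e^{\tau_1B_i}\big)}{\operatorname{tr}e^{B_i}}. \tag{2}
$$

For classical units these are ordinary moments. By Hölder's inequality for traces, they are pointwise at most one in modulus.

A *block* is a connected diagram with at least two edges and no cut vertex.

**Theorem 2.** *Let the vertex weights be arbitrary, with $|w_i|\le1$. For every unit $a$ and every $k\ge2$,*

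$$
\Bigg|\sum_{\substack{\text{blocks }\gamma\ni a\\ \text{with }k\text{ edges}}}W(\gamma;w)\Bigg|\le\sqrt q\,\big(1024\,\|J\|\big)^k .
$$

The proof is in Appendix A. We send a current through each block and read the potentials as times. The entire sum then becomes one matrix element for particles that hop, split and merge. Because current is conserved, particles never appear from nothing or vanish, and it is those events that would cost powers of $n$.

We also need two elementary facts. The *multilinear part* of a power series is obtained by deleting every monomial divisible by some $y_j^2$.

**Lemma 3.**

*(a) If $Q$ is holomorphic with $|Q|\le b$ on the polydisc of radius $2R$, then its multilinear part is bounded by $b$ on the polydisc of radius $R$.*

*(b) If $O$ is holomorphic with $|O|\le b$ on the unit disc, then*

$$
|O'(0)|\le2\big(b-|O(0)|\big)\quad\text{and}\quad\max_{|\zeta|\le1/2}|O(\zeta)-O(0)|\le2\big(b-|O(0)|\big).
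$$

*Proof.* (a) Let $\zeta_j=e^{\mathrm i\phi_j}$ be independent with density $(1+\cos\phi)/2\pi$. Then $\mathbb E\zeta_j=1/2$ and $\mathbb E\zeta_j^m=0$ for $m\ge2$. Hence the multilinear part is $\mathbb E\,Q(2\zeta_1y_1,\dots,2\zeta_ny_n)$. A similar average is used by Ortega-Cerdà, Ounaïes, and Seip (2009).

(b) Rotate so that $O(0)\ge0$. Then $\operatorname{Re}(O-O(0))\le b-|O(0)|$, and the Borel–Carathéodory inequality applies. ∎

## The Continuous Setting

A particle has a state $\xi=(x,\omega)$ and a uniform sign $s=\pm1$. Here $x\in\mathbb R^D$, and $\omega$ ranges over a probability space of orientations. Each pair of particles contributes the Boltzmann factor

$$
\exp\big(-u(\xi,\xi')+ss'\,v(\xi,\xi')\big),
$$

where $u$ and $v$ are symmetric and measurable. We tile space by congruent cubic cells of diameter less than one, and assume the following.

- **(H1)** We have $u=+\infty$ when $|x-x'|<1$. If $f_{ij}$ is the supremum of $|e^{-u}-1|$ over states in cells $i$ and $j$, then $\sum_jf_{ij}\le\Delta$ for all $i$.
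- **(H2)** For any finite set of states in distinct cells, the matrix $\mathsf V=(v(\xi_i,\xi_j))$, with zero diagonal, has operator norm at most $b$.

Write $\Xi_\Lambda(z)$ for the grand canonical partition function at activity $z$ in a region $\Lambda$.

### Conditions for Convergence

**Theorem 4.** *There is $z_0=z_0(\Delta,b)>0$ such that, for every union $\Lambda$ of $n$ cells,*

$$
\Xi_\Lambda(z)\ne0\quad\text{and}\quad|\log\Xi_\Lambda(z)|\le n\qquad\text{whenever }|z|\le z_0 .
$$

*Proof.* **Averaging the signs.** Fix states in distinct cells. Put $r=1/(2b)$ and $Y=\operatorname{diag}(y_i)$. By (H2), the function $\mathcal D(y)=\det(I-Y\mathsf V)^{-1/2}$ is holomorphic for $|y_i|\le r$, and

$$
|\partial_{y_j}\log\mathcal D|=\tfrac12\big|[\mathsf V(I-Y\mathsf V)^{-1}]_{jj}\big|\le b. \tag{3}
$$

Setting $y_i=0$ deletes particle $i$.

For small $y\ge0$, $\mathcal D$ is the mean of $\exp(\frac12s^T\mathsf Vs)$ over independent centered Gaussians $s_i$ with variances $y_i$. Their even moments are $(2m-1)!!\,y_i^m$. Define a linear functional by $L(y^m)=1/(2m-1)!!$, with $L(1)=1$. Applying $L$ to each variable of $\mathcal D$ then gives the mean over signs. Cauchy's estimate shows that

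$$
|Lf|\le\ell\max_{|y|=r/2}|f(y)|,\qquad \ell=\sum_{m\ge0}\frac{(2/r)^m}{(2m-1)!!}<\infty .
$$

**The inductive statement.** Put

$$
M=e\ell,\qquad \varepsilon=\frac1{8(1+\Delta)},\qquad z_0=\frac{\varepsilon e^{-2\Delta}}M .
$$

Let $U$ be a set of cells of $\Lambda$. Give each remaining cell $j$ a fixed state $\xi_j$ and a parameter $|y_j|\le r$. Give each $i\in U$ a complex activity function satisfying

$$
|z_i(\xi)|\le z_0\prod_{j\notin U}(1+2f_{ij}).
$$

The right side is at most $\varepsilon/M$. Define

$$
Z_U=\sum_{A\subseteq U}\int\prod_{i\in A}z_i(\xi_i)\,d\xi_i\prod_{\{i,j\}\subseteq A}e^{-u(\xi_i,\xi_j)}\ \Big(\prod_{i\in A}L_{y_i}\Big)\mathcal D,
$$

where $\mathcal D$ involves the states in $A$ and the fixed states. The hard core allows at most one particle per cell. Thus $Z_U=\Xi_\Lambda(z)$ when $U$ contains every cell and $z_i\equiv z$.

We prove by induction on $|U|$ that, for all such data:

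1. $Z_U\neq0$, and $|\partial_{y_j}\log Z_U|\le b$ for $j\notin U$.
2. For every $i\in U$, we have $Z_U=Z_{U\setminus i}\big|_{y_i=0}\,\big(1+\int z_iH_i\,d\xi\big)$, where $|H_i|\le M$ and $H_i$ does not depend on $z_i$.

The case $U=\emptyset$ is (3).

**The inductive step.** Fix $i\in U$ and a state $\xi$ in cell $i$. For $|\zeta|\le2$, the activities

$$
z_j^\zeta=z_j\big(1+\zeta(e^{-u(\xi,\cdot)}-1)\big)
$$

are admissible for $U\setminus i$. Set

$$
F(y,\zeta)=\frac{Z_{U\setminus i}(z^\zeta;\ \xi_i=\xi,\ y_i=y)}{Z_{U\setminus i}(z;\ y_i=0)} .
$$

By induction, $|\partial_y\log F|\le b$. Since cells have volume at most one, statement 2 also gives

$$
|\partial_\zeta\log F|\le\sum_j\frac{f_{ij}\,\varepsilon}{1-\varepsilon}\le\frac14 .
$$

Hence $|\log F|\le1$ for $|y|\le r$ and $|\zeta|\le2$. Separating the terms of $Z_U$ with $i\in A$ proves statement 2, with $H_i(\xi)=LF(\cdot,1)$. In particular $Z_U\ne0$.

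For $j\notin U$, let $O(y,\zeta)$ be the logarithmic $y_j$-derivative of the numerator of $F$. Then $|O|\le b$, and $O_0=O(0,0)$ is independent of $\xi$. Differentiation gives

$$
\partial_{y_j}\log Z_U=O_0+\frac{\int z_i\,L\big[F\,(O-O_0)\big]_{\zeta=1}\,d\xi}{1+\int z_iH_i\,d\xi}.
$$

For $|y|=r/2$, apply Lemma 3(b) to $t\mapsto O(2ty,2t)$. This gives $|O(y,1)-O_0|\le2(b-|O_0|)$. Therefore

$$
|\partial_{y_j}\log Z_U|\le|O_0|+\frac{2\varepsilon}{1-\varepsilon}\,(b-|O_0|)\le b,
$$

which closes the induction.

Finally, statement 2 writes $\Xi_\Lambda$ as a product of $n$ holomorphic factors, each within $1/8$ of one. ∎

### Dipolar Hard Spheres

Consider hard spheres of unit diameter in $\mathbb R^3$, each carrying a freely rotating dipole. At separation $x$, with direction $\hat x$, the dipolar energy divided by the temperature is

$$
\lambda\,\frac{\omega\cdot\omega'-3(\omega\cdot\hat x)(\omega'\cdot\hat x)}{|x|^3}.
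$$

**Corollary 5.** *Under (H1) and (H2), the Mayer and virial series converge in discs independent of $\Lambda$. If $u$ and $v$ are translation invariant, the pressure has a limit along growing cubes of cells, and the Mayer and virial series of the limit converge. This holds for dipolar hard spheres at every $\lambda$.*

*Proof.* The pressure $p_\Lambda=|\Lambda|^{-1}\log\Xi_\Lambda$ is uniformly bounded for $|z|\le z_0$. So the density satisfies $zp_\Lambda'(z)=z+O(z^2)$, uniformly in $\Lambda$. By Rouché's theorem it has a holomorphic inverse on a fixed disc. This proves the first claim.

For the limit we use the argument of Griffiths (1968). Let $0<z<z_0$. In a large cube, confine the particles to subcubes of side $l$ separated by corridors of large width $R$. By (H1), the $u$-interaction between subcubes is at most $\delta(R)$ per unit volume, where $\delta(R)\to0$. The $v$-interaction between them has mean zero when all signs in each subcube are multiplied by an independent random sign. Jensen's inequality gives

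$$
\liminf_\Lambda p_\Lambda\ge\Big(\frac l{l+R}\Big)^Dp_{[0,l]^D}-\delta(R).
$$

Let $l\to\infty$ along a sequence attaining the upper limit, and then let $R\to\infty$. The limit exists, and Vitali's theorem extends the convergence to $|z|<z_0$.

For dipoles, write the moment as $s\omega$. Condition (H1) is immediate. For (H2) we smear the dipoles, following Onsager (1939). Let $\varphi_x$ be the uniform probability density on the ball of radius $1/2$ about $x$. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R^3;\mathbb R^3)$ onto gradient fields, and put

$$
v(\xi,\xi')=-4\pi\lambda\,\langle\omega\varphi_x,\Pi\,\omega'\varphi_{x'}\rangle .
$$

Away from the origin, $\Pi$ has the harmonic kernel $(I-3\hat x\hat x^T)/(4\pi|x|^3)$. By the mean value property, $-v$ equals the dipolar energy outside the hard core. Its values inside the core do not affect $\Xi_\Lambda$.

Balls centered in distinct cells have bounded overlap, so $\|\sum_ic_i\omega_i\varphi_{x_i}\|^2\le C\sum_i|c_i|^2$. Since $\|\Pi\|=1$, and deleting the diagonal at most doubles the norm, (H2) follows. ∎

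We remark that (H1) also permits a dispersion tail $|x|^{-6}$, and hard cores that depend on the dipole axis.

## The Discrete Setting

The preceding proof used a separate sign on each particle. A general unbiased network has no such signs, and Theorem 2 takes the place of the determinant.

### A Zero-Free Region

**Theorem 6.** *Let $c_q=10^{-5}q^{-5/4}$. Consider an unbiased network with $\|J\|\le c_q$, and a complex influence $|h|_2\le c_q$. Then*

$$
Z(J,0)\ne0,\qquad|\log Z(J,0)|\le\frac n4,\qquad\Big|\frac{Z(J,h)}{Z(J,0)}-1\Big|\le\frac15 .
$$

*Proof.* Represent $h$ as the coupling to an extra unit $0$, with $X_0^1=1$ and its other observables zero. The enlarged matrix has norm at most $2c_q$. Multiply it by $q$, and multiply the weights (2) by $q^{-d/2}$. No diagram changes its weight, and now

$$
|w_i|\le1,\qquad\|J\|\le2\cdot10^{-5}q^{-1/4}. \tag{4}
$$

**Bridges cancel.** For $j\in S\subseteq\{1,\dots,n\}$, let $T_j(S)\in K$ be the total weight of connected diagrams with vertex set $S$ and one open half-edge at $j$. A single vertex is allowed.

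Expand $\operatorname{tr}(e^{(1-\tau)H_S}X_j^\mu e^{\tau H_S})=0$ according to the component of $j$. This gives

$$
\sum_{j\in S'\subseteq S}T_j(S')\,Z_{S\setminus S'}=0,
$$

where $Z_S$ is the partition function of the subnetwork $S$. By induction on $|S|$, every $T_j(S)$ vanishes.

Now consider connected diagrams with a given vertex set and a root. Choose the root to be $0$ if that unit is present. Such a diagram consists of the bridgeless component of the root, the bridges leaving it, and disjoint connected pieces beyond those bridges. Summing over the edges within one piece produces a factor $T_j(S)=0$. Only bridgeless diagrams remain.

Summing over connected diagrams with at least one edge, define

$$
P(y)=\sum_{\gamma\not\ni0}W(\gamma;w)\prod_{j\in\gamma}y_j,\qquad N(y)=\sum_{\gamma\ni0}W(\gamma;w)\prod_{j\in\gamma\setminus0}y_j .
$$

Decomposing diagrams into components gives

$$
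Z(J,h)=\prod_{i=1}^n(1+\partial_{y_i})\big[(1+N)e^P\big]_{y=0}. \tag{5}
$$

**Assembling blocks.** We claim that

$$
|\partial_{y_i}P|\le\tfrac15\quad\text{and}\quad|N|\le\tfrac15\qquad\text{when all }|y_j|\le4. \tag{6}
$$

Sequences $f=(f^{(d)})_{d\ge0}$ of symmetric tensors form a commutative Banach algebra under the symmetrized tensor product, with norm $\|f\|=\sum_d\|f^{(d)}\|_2$. Put $w_i^{(0)}=1$, and define the partial contraction

$$
(w_i\cdot f)^{(d)}=\sum_m\langle w_i^{(d+m)},f^{(m)}\rangle .
$$

It satisfies $|w_i\cdot f|\le\|f\|$.

For arbitrary vertex weights $\tilde w$, the total weight of the blocks through $i$ is linear in $\tilde w_i$. Write it as $\sum_d\langle\tilde w_i^{(d)},A_i^{(d)}(\tilde w)\rangle$. Suppose that $|\tilde w_j|\le10$ for $j\ne i$. A block with $k$ edges has at most $k$ vertices, so Theorem 2, duality and (4) give

$$
\|A_i(\tilde w)\|\le\sqrt q\sum_{k\ge2}(10240\,\|J\|)^k\le\tfrac16 .
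$$

For $|y_j|\le8$, start from $f_i=1$ and repeat the following update $n+1$ times:

$$
\tilde w_j\leftarrow y_j\,(w_j\cdot f_j)\ \text{ for all }j,\qquad f_i\leftarrow\exp A_i(\tilde w)\ \text{ for all }i.
$$

At every stage, $\|f_i-1\|\le e^{1/6}-1<1/5$ and $|\tilde w_j|\le10$. Hence $Q_i(y)=(w_i\cdot f_i)^{(0)}-1$ is holomorphic and bounded by $1/5$.

The expansion of $Q_i$ enumerates trees of blocks rooted at $i$, of depth at most $n+1$. Each non-root vertex labeled $j$ carries a factor $y_j$. Setting $y_i=0$ and taking the multilinear part forces all labels to be distinct.

By uniqueness of the block decomposition, we obtain each connected bridgeless diagram through $i$ exactly once. Here the factorials in the exponential cancel the orderings of the blocks at a vertex. For $i=0$ the result is $N$. For $i\ge1$ and $y_0=0$ it is $\partial_{y_i}P$. Lemma 3(a) now proves (6).

**Removing the variables.** Suppose $F$ is non-zero on the polydisc of radius $4$, with $|\partial_{y_j}\log F|\le1/5$ for all $j$. Put $g=\partial_{y_i}\log F|_{y_i=0}$. Then

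$$
\hat F:=(1+\partial_{y_i})F\big|_{y_i=0}=(1+g)\,F\big|_{y_i=0}\ne0 .
$$

For any holomorphic $O$ with $|O|\le1/5$, we have $(1+\partial_{y_i})(OF)|_{y_i=0}=\hat O\hat F$, where

$$
\hat O=\Big(O+\frac{\partial_{y_i}O}{1+g}\Big)\Big|_{y_i=0}.
$$

At $y_i=0$, Lemma 3(b) gives $|\partial_{y_i}O|\le\frac12(\frac15-|O|)$. Thus $|\hat O|\le1/5$. Choosing $O=\partial_{y_j}\log F$ shows that $\hat F$ satisfies the same hypothesis as $F$.

Apply this $n$ times in (5), starting from $F=e^P$. It writes $Z(J,0)$ as a product of $n$ factors within $1/5$ of one. Following $O=N$ through the same steps bounds $Z(J,h)/Z(J,0)-1$. ∎

### Consequences for the Plefka Expansion

The activity vector is $m=\nabla_h\log Z$, and the response function is $\chi=\nabla_h^2\log Z$. The Plefka expansion is the Taylor series in $\beta$ of $h\cdot m-\log Z(\beta J,h)$ at fixed $m$.

**Corollary 7.** *Consider an unbiased network, and put $x=\|J\|/c_q$.*

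*(a) For $|h|_2\le c_q/2$, the coefficient of $\beta^k$ in $\log Z(\beta J,h)$ has modulus at most $nx^k$. The coefficients of $m$ and $\chi$ are at most $C_qx^k$ in Euclidean and operator norm, where $C_q$ depends only on $q$.*

*(b) Suppose the uncoupled response satisfies $\chi_0\succeq\kappa I$, with $\kappa>0$. There is $\delta=\delta(q,\kappa)>0$ such that the Plefka expansion converges for $|\beta|\,\|J\|<\delta$ and $|m|_2\le\kappa\delta/2$.*

*Proof.* By Theorem 6, the function $F=\log\big(Z(\beta J,h)/Z(\beta J,0)\big)$ is holomorphic and bounded by $1/4$ for $|\beta|\le1/x$ and $|h|_2\le c_q$. Cauchy's estimates give (a).

On the domain of half this size, they also give

$$
\|\nabla_h^2F-\chi_0\|\le C'_q\big(|\beta|\,\|J\|+|h|_2\big).
$$

Choose $\delta\le c_q/2$ with $2C'_q\delta\le\kappa/2$. Since $\nabla_hF=0$ at $h=0$, the map $h\mapsto h-\chi_0^{-1}(\nabla_hF-m)$ sends the ball $|h|_2\le\delta$ into itself and contracts distances by $1/2$. Its fixed point is holomorphic in $\beta$, which proves (b). ∎

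### Examples

Zero-field Potts networks are unbiased by permutation symmetry, with $X_i^\mu=\mathbf 1[\sigma_i=\mu]-1/q$. Ising networks in arbitrary transverse fields are unbiased by spin-flip symmetry.

Next take qubits with $B_i=0$, and let the $X_i^\mu$ be the Pauli matrices. Transposition followed by conjugation with $\bigotimes_i\sigma^y$ preserves the trace, negates each Pauli matrix and fixes every two-body term. Hence *every* $J$ defines an unbiased network.

Theorem 6 therefore gives an analytic high-temperature phase, uniformly in $n$, for Heisenberg spin glasses with couplings of bounded operator norm. By the smearing argument above, it does the same for quantum dipoles at arbitrary positions a unit distance or more apart.

For qubits with $\|J\|\le c_3/2$, truncation at order $k=\lceil\log_2(n/\epsilon)\rceil$ approximates $\log Z$ within $\epsilon$. The required coefficients are obtained from $n^{O(k)}$ traces of Pauli products. As in Barvinok (2016), this gives a deterministic classical algorithm using $n^{O(\log(n/\epsilon))}$ arithmetic operations.

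## Conclusions

In unbiased systems, the operator norm of the interaction controls the convergence of weak-coupling and low-density expansions, even when the interaction is far from summable. For fluids, this yields the virial expansion of dipolar hard spheres. For networks, it yields dimension-free convergence of the free energy and response function for classical and quantum units.

**Future Work.** Theorem 2 holds at any bias, but our passage from blocks to $\log Z$ requires bridges to cancel. We have not treated quantum networks or polar fluids in an extensive symmetry-breaking field. It also remains to find the true radii of convergence for these systems.

## Appendix A: Proof of the Block Bound

By homogeneity, it suffices to assume

$$
\|J\|\le1,\qquad\|w_i^{(d)}\|_2\le32^{-d},
$$

and to bound the sum in Theorem 2 by $\sqrt q$. We may set $w_i^{(d)}=0$ for $d>k$.

### Cutting an Edge

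Replace $w_a^{(d)}$ by $w_a^{(d)}/d$, and sum over a marked edge at $a$. This leaves the total unchanged. Let $b$ be the other end of the marked edge, and let $\gamma'$ be the diagram without it. The marking turns $1/\prod n_{ij}!$ into the same factor for $\gamma'$.

A connected diagram with at least two edges is a block exactly when the marked edge shares a cycle with every other edge. So $\gamma'$ ranges over the connected diagrams containing $a$ and $b$ in which every edge lies on a simple $a$–$b$ path. We call these *circuits*.

An orientation is *bipolar* if it is acyclic, with $a$ its only source and $b$ its only sink. Every diagram with a bipolar orientation is a circuit.

### A Partition of Unity

Fix a circuit. Give its edges independent resistances $R_e$ with density $9Re^{-3R}$. Send a current, uniform on $(0,1)$, from $a$ to $b$. Let $t_v$ be the potentials, chosen to increase along the current, with $t_a$ independently uniform on $(0,1)$.

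The fraction of the current passing through $e$ is a rational function of $R$. It is not identically zero, since it tends to $\pm1$ when the resistances off a simple $a$–$b$ path through $e$ tend to infinity. Almost surely, therefore, the currents define a bipolar orientation.

For a fixed orientation, Kirchhoff's laws put these random data in bijection with pairs $(t,p)$. Here $t$ increases along edges, $t_a\in(0,1)$, and $p$ is a positive flow from $a$ to $b$ of value less than one. The inverse map is

$$
R_e=(t_v-t_u)/p_e\qquad\text{for }e=(u\to v).
$$

To compute the Jacobian, fix $t_a$ and the total current. Choose a spanning tree, parametrize $p$ by its values off the tree, and let $C$ be the matrix whose columns are the fundamental cycles. We have

$$
p_e\,dR_e=dt_v-dt_u-R_e\,dp_e .
$$

Replace the equation for each non-tree edge by the signed sum around its fundamental cycle. This operation is unimodular and removes $dt$ from those equations. The potential differences along the tree are unimodular coordinates for $t$. The Jacobian is thus $\mathcal U(R)/\prod_ep_e$, where by Cauchy–Binet

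$$
\mathcal U(R)=\det\big(C^T\operatorname{diag}(R)\,C\big)=\sum_{\text{spanning trees }T}\ \prod_{e\notin T}R_e .
$$

Since the total probability is one,

$$
1=\sum_{\text{bipolar orientations}}\int dt\,dp\;\mathcal U(R)\prod_e\frac{9R_ee^{-3R_e}}{p_e}. \tag{7}
$$

Here $dp$ denotes $\prod_edp_e$ times a delta function conserving current at each vertex other than $a$ and $b$.

From now on we restrict every current to $[\epsilon,1]$. The right side of (7) then becomes a probability $\pi_\epsilon(\gamma')$, which tends to one as $\epsilon\to0$. The cutoff makes all operators below bounded, and our estimates will not depend on it.

To make $\mathcal U$ local, attach a pair $\theta=(\theta^1,\theta^2)$ of anticommuting variables to each vertex. Put $\delta(\theta)=\theta^1\theta^2$, and normalize the Berezin integral by $\int d\theta\,\delta(\theta)=1$. Then $\delta(\theta-\theta')$ is even, acts as a delta function, and vanishes at $\theta=\theta'$. With $\theta_a=0$,

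$$
\mathcal U(R)=\int\prod_{v\ne a}d\theta_v\prod_{e=uv}\big(R_e+\delta(\theta_u-\theta_v)\big). \tag{8}
$$

Indeed, a set of delta factors integrates to one if it forms a spanning tree, and to zero otherwise.

### The Particle System

A particle is a tuple $z=(i,\eta,p,c,\theta)$. It records a unit, a label $\eta\in[q]\times[0,1]$, a current, a hopping time $c\in\mathbb R$, and an anticommuting pair.

An $N$-particle state $\psi_N(z_1,\dots,z_N)$ is a polynomial in the anticommuting variables with square-integrable coefficients. We require invariance under simultaneous permutations of the particles' coordinates. Declare the anticommuting monomials orthonormal, and let $\mathcal F$ be the Hilbert space with norm

$$
\|\psi\|^2=\sum_N\frac{\|\psi_N\|^2}{N!}.
$$

Sorting particles by unit identifies $\mathcal F$ isometrically with the graded tensor product of the corresponding spaces for single units. Every kernel below is even, so rearranging kernels produces no signs. Integration over particles includes Berezin integration.

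Let $E_i$ be multiplication by $\sum1/p$, summed over the particles at $i$, and put $E=\sum_iE_i$.

**Propagation.** For $t'<t$, the operator $S(t,t')$ acts separately on each particle and preserves $p$ and $c$. It acts on $(i,\eta)$ by $J$ if $t'<c\le t$, and by the identity otherwise. It acts on $\theta$ by the kernel

$$
e^{-2R}\big(R+\delta(\theta-\theta')\big),\qquad R=(t-t')/p .
$$

This is the operator $e^{-2R}(1+R\mathcal I)$, where Berezin integration $\mathcal I$ satisfies $\mathcal I^2=0$ and $\|\mathcal I\|=1$. Consequently $S(t,t')S(t',t'')=S(t,t'')$. With all currents and hopping times fixed,

$$
\|S(t,t')\|\le e^{-(t-t')E}. \tag{9}
$$

**Interaction.** Put $g(p,s)=(3/p)\,e^{-s/p}\,\mathbf 1[s>0]$, and write $p_X$ for the total current of a list $X$ of particles. The operator $V_i(t)$ absorbs *all* particles at unit $i$, forming a list $X$, and replaces them by a list $Y$ at $i$. Both lists must be non-empty. With respect to $dX/|X|!$, its kernel is

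$$
w_i(\eta_X,\eta_Y)\;\delta(p_Y-p_X)\int d\theta\!\!\prod_{z\in X\cup Y}\!\!\delta(\theta_z-\theta)\ \prod_{z\in X}g(p_z,t-c_z)\prod_{z\in Y}g(p_z,c_z-t). \tag{10}
$$

It acts as the identity on the other units. Set $V=\sum_iy_iV_i$, where $|y_i|\le2$ and $y_a=0$.

**Source and sink.** An extra factor $K$, with coordinate $\eta_0$, carries the marked edge. The vector $\Psi(t)\in K\otimes\mathcal F$ is supported on non-empty lists $Y$ at $a$, where it equals

$$
w_a(\eta_0,\eta_Y)\,\mathbf 1[p_Y<1]\prod_{z\in Y}\delta(\theta_z)\,g(p_z,c_z-t).
$$

The functional $\Phi_b(t)$ is supported on non-empty lists $X$ lying entirely at $b$. It applies $J_{ba}$ to the factor $K$, and then integrates against

$$
w_b(\eta_0,\eta_X)\,\mathbf 1[p_X<1]\int d\theta\prod_{z\in X}\delta(\theta_z-\theta)\,g(p_z,t-c_z)
$$

with respect to $d\eta_0\,dX/|X|!$. With $\Phi=\sum_by_b\Phi_b$, define the polynomial

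$$
\mathcal A_r(y)=\int_{\substack{t_1<\dots<t_r\\0<t_1<1}}\Phi(t_r)\,S(t_r,t_{r-1})\,V(t_{r-1})\cdots V(t_2)\,S(t_2,t_1)\,\Psi(t_1)\,dt .
$$

**Lemma 8.** *The multilinear part of $\mathcal A_r$, evaluated at $y_i=1$ for $i\ne a$, is the sum over marked blocks with $r$ vertices of their weight times $\pi_\epsilon(\gamma')$.*

*Proof.* The multilinear terms are those in which the $r$ interacting units are distinct. Expand such a term by recording where each particle is emitted and absorbed. This yields a bipolar-oriented circuit, with times increasing along its edges.

If $v$ absorbs $m$ particles, there are $m!/\prod_un_{uv}!$ ways to assign them to their emitters. Together with the measure $dX/m!$, this gives the required factorials.

For a particle on the edge $u\to v$, the two factors $g$ force $t_u<c<t_v$. It therefore hops exactly once, which contributes $J_{vu}$, and it occupies only the units $u$ and $v$. In particular, it is never at another unit when that unit interacts. Thus the requirement that $V_i$ absorb all particles at $i$ excludes no circuit.

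Integrating over the hopping time gives

$$
e^{-2R_e}\int dc\;g(p_e,c-t_u)\,g(p_e,t_v-c)=\frac{9R_ee^{-3R_e}}{p_e}.
$$

The anticommuting integrals give (8), and the labels $\eta$ give the contraction in $W$. Summing over the order of the intermediate units covers all potentials compatible with each orientation, up to a null set. The remaining integral is (7) with the cutoff. ∎

### Operator Bounds

Consider the part of (10) with $|X|=m$ and $|Y|=m'$, multiplied on both sides by $E_i^{-1/2}$. It is a tensor product of three operators, which we first bound without the factorials in the norm.

The operator on the labels $\eta$ has norm at most $32^{-m-m'}$.

On the anticommuting variables, it first identifies $m$ pairs. This sends $(m+1)^2$ monomials to signed monomials and the rest to zero, so its norm is at most $m+1$. It then applies the Berezin transpose of the same map for $m'$ pairs. The Berezin pairing is a signed permutation matrix in the monomial basis. The combined norm is thus at most $(m+1)(m'+1)\le2^{m+m'}$.

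On $(p,c)$, it preserves the total current $P$, and for each $P$ it has rank one. Since $\int g(p,s)^2\,ds=9/(2p)$, its norm is at most $\sup_P\sqrt{I_m(P)I_{m'}(P)}$, where

$$
I_m(P)=\Big(\frac92\Big)^m\int_{p_l>0}\delta\Big(P-\sum_lp_l\Big)\frac{\prod_lp_l^{-1}}{\sum_lp_l^{-1}}\,dp .
$$

Use $\sum_lp_l^{-1}\ge\prod_lp_l^{-1/m}$ and evaluate the Dirichlet integral. The dependence on $P$ cancels, and

$$
I_m(P)\le\big(\tfrac92\,\Gamma(1/m)\big)^m\le\big(\tfrac92m\big)^m\le16^m\,m!. \tag{11}
$$

The normalization of $\mathcal F$ supplies a factor $1/\sqrt{m!\,m'!}$. Hence this part has norm at most $4^{-m-m'}$. Summing over $m,m'\ge1$ gives

$$
|\langle\phi,V_i\psi\rangle|\le\tfrac19\,\|E_i^{1/2}\phi\|\,\|E_i^{1/2}\psi\| .
$$

Cauchy–Schwarz over the units now yields a bound independent of $n$:

$$
\|E^{-1/2}V(t)E^{-1/2}\|\le\tfrac29. \tag{12}
$$

Integrating (11) over $0<P<1$ similarly gives

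$$
\|E^{-1/2}\Psi(t)\|\le\sum_{m\ge1}8^m\,32^{-m-1}=\tfrac1{96},\qquad\|\Phi_b(t)E^{-1/2}\|\le\tfrac1{96}\|J_{ba}\| .
$$

The functionals $\Phi_b$ have disjoint supports, and $\sum_b\|J_{ba}\|^2\le q$. Therefore $\|\Phi(t)E^{-1/2}\|\le\sqrt q/48$.

It remains to integrate over the times. All states that occur are non-empty and have total current less than one, so $E\ge1$ on them. Equip functions of $t>0$ taking values in this subspace with the squared norm $\int_0^\infty e^t\|f(t)\|^2\,dt$. Define

$$
(Gf)(t)=\int_0^tE\,S(t,t')f(t')\,dt' .
$$

Apply (9) and Young's inequality at fixed currents and hopping times. This gives

$$
\|G\|\le\sup_{E\ge1}\int_0^\infty Ee^{-(E-1/2)s}\,ds\le2 .
$$

In the same norm, the source $\tilde\Psi=\mathbf 1_{(0,1)}E^{-1/2}\Psi$ has norm at most $1/48$. The functional $\tilde\Phi f=\int_0^\infty\Phi(t)E^{-1/2}f(t)\,dt$ has norm at most $\sqrt q/48$. Write $\tilde V$ for the operator in (12). Since $E$ commutes with $S$,

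$$
|\mathcal A_r(y)|=\big|\tilde\Phi\,G(\tilde VG)^{r-2}\,\tilde\Psi\big|\le\frac{2\sqrt q}{48^2}\Big(\frac49\Big)^{r-2}.
$$

Thus $\sum_{r=2}^k\mathcal A_r$ is bounded by $\sqrt q$ for $|y_i|\le2$. By Lemma 3(a), so is its multilinear part at $y_i=1$.

Replace $J$ by $e^{\mathrm i\phi}J$, and average against $e^{-\mathrm ik\phi}$. This selects the blocks with $k$ edges, all of which have at most $k$ vertices. There are finitely many of them, so Lemma 8 and the limit $\epsilon\to0$ complete the proof of Theorem 2. ∎
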